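\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the asymptotic normality of regression
estimators for the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of \cite{AV2020} on the asymptotic
normality of weighted least squares estimators for the tail index. The original
proof relies on a strong approximation of the quantile process. We work instead
on the exponential scale, following \cite{CGJ1967}. On this scale the
log-quantile function of the model has bounded first and second derivatives, so
one application of Taylor's formula reduces the estimator to a weighted sum of
independent exponential variables. No limit theorem for order statistics or
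stochastic processes is used, and two of the original conditions are not needed.
\end{abstract}

\begin{keyword}
tail index, weighted least squares, exponential order statistics,
R\'enyi's representation.
\end{keyword}

\end{frontmatter}

\section{Introduction and main result}

Consider a sample $X_1,\ldots,X_n$ of independent observations from a
distribution function $F$, with order statistics $X_{1,n}\le\cdots\le X_{n,n}$.
The quantile function and its empirical counterpart are
\[
Q(s):=\inf\{x:F(x)\ge s\},\qquad Q_n(s):=X_{\lceil ns\rceil,n},\qquad 0<s<1.
\]
The distribution has tail index $\alpha>0$ if $1-F$ varies regularly at infinity
with exponent $-1/\alpha$. Equivalently, $Q(1-s)=s^{-\alpha}L(s)$, where $L$
varies slowly at zero.

The classical estimators of $\alpha$, due to \cite{Hill1975},
\cite{Pickands1975} and \cite{Dekkers1989}, use a vanishing fraction of the
sample. For the related Parzen tail index, \cite{Holan2010} expanded the
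logarithm of the slowly varying factor in a cosine series and fitted the
resulting linear model. \cite{AV2020} carried this idea over to $\alpha$; an
expanded version of their work, which also treats consistency, is
\cite{ASV2021}. Their model is
\begin{equation}\label{model}
\log Q(1-s)=-\alpha\log s+\theta_0+2\sum_{k=1}^{p}\theta_k\cos(2\pi ks),
\qquad 0<s<1.
\end{equation}
Choose an integer $\widetilde p\ge p$ and put $\theta_k=0$ for $k>p$. The
right-hand side of (\ref{model}) is then $x(s)'\beta$, where
$\beta:=(\alpha,\theta_0,\ldots,\theta_{\widetilde p})'$ and
\[
x(s):=\big(-\log s,\,1,\,2\cos(2\pi s),\ldots,2\cos(2\pi\widetilde ps)\big)'.
\]

Fix $0<a<b<1$ and a weight function $R$. Let $s_j:=j/n$ and
\[
J_n:=\{\lceil na\rceil,\ldots,\lfloor nb\rfloor\}\subset\{1,\ldots,n-1\}.
\]
Regressing $\log Q_n(1-s_j)$ on $x(s_j)$, $j\in J_n$, with weights $R(s_j)$
gives the estimator
\begin{equation}\label{est}
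\widehat\alpha_n^{(W)}
:=e_1'M_n^{-1}\,\frac1n\sum_{j\in J_n}R(s_j)x(s_j)\log Q_n(1-s_j),
\end{equation}
where $e_1:=(1,0,\ldots,0)'$ and
\[
M_n:=\frac1n\sum_{j\in J_n}R(s_j)x(s_j)x(s_j)'.
\]
In the usual matrix notation, $M_n=n^{-1}X'WX$ and
$\widehat\alpha_n^{(W)}=e_1'(X'WX)^{-1}X'Wy$.

\bigskip
We use three of the conditions of \cite{AV2020}, keeping their labels.

\bigskip\noindent
$(Q_1)$ $F$ is continuous, and on the interval $\{x:0<F(x)<1\}$ it has two
derivatives, with $f:=F'$ nowhere zero.\\
$(R)$ On $[a,b]$, the function $R$ is Riemann integrable and $R\ge0$.\\
$(M)$ The matrix $M:=\int_a^bR(s)x(s)x(s)'\,ds$ is nonsingular.

\bigskip
The entries of $M_n$ are Riemann sums for those of $M$. Hence $M_n\to M$, and
(\ref{est}) is well defined for all large $n$. Here and below, unspecified limits
are taken as $n\to\infty$. We write $\overset{D}{\longrightarrow}$ for
convergence in distribution, and put
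\[
fQ(s):=f(Q(s)),\qquad G_R(s):=R(s)\,e_1'M^{-1}x(s).
\]

\begin{thm}\label{mt}
Let $Q$ be of the form (\ref{model}), let $0<a<b<1$ and $\widetilde p\ge p$, and
let $(Q_1)$, $(R)$ and $(M)$ hold. Then
\[
\sqrt n\,(\widehat\alpha_n^{(W)}-\alpha)\overset{D}{\longrightarrow}N(0,V),
\]
where
\begin{equation}\label{var}
V=\int_a^b\!\!\int_a^b
\frac{G_R(s)G_R(t)\big((1-s)\land(1-t)-(1-s)(1-t)\big)}
{Q(1-s)Q(1-t)fQ(1-s)fQ(1-t)}\,ds\,dt.
\end{equation}
\end{thm}

This contains Theorem 1 of \cite{AV2020}. There it is also assumed that
$\widetilde p>p$, that $F(1-F)|f'|/f^2$ is bounded (condition $(Q_2)$), and that
the reciprocals of $Q$, $fQ$ and $Q\cdot fQ$ are bounded on $[1-b,1-a]$
(condition $(Q_3)$). Section 2 relates our argument to earlier ones, and
Section 3 contains the proof.

\section{Comparison with earlier proofs}

\cite{AV2020} couple the quantile process with a sequence of Brownian bridges by
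Theorem 6 of \cite{Csorgo1978}, a result that rests on the
Koml\'os--Major--Tusn\'ady approximation. They then estimate three error terms.
These come from linearizing the logarithm on an event of large probability, from
the coupling, and from replacing $M_n$ by $M$.

Since (\ref{est}) is a linear combination of the variables $\log X_{k,n}$, one
could also appeal to the general theory of such statistics. The approach of
\cite{Shorack1972} and the functional delta method
\citep[Chapters 20--22]{Vaart1998} both require the convergence of the empirical
process. The work closest to ours is \cite{CGJ1967}, and we take from it the idea
of linearizing in the exponential order statistics and then applying the
representation of \cite{Renyi1953}. Their theorems allow a general continuously
differentiable transformation, and they control the remainder through
probability bounds that hold simultaneously for all the order statistics.

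Our observation is that the model (\ref{model}) makes all such uniform control
unnecessary. The function $t\mapsto\log Q(1-e^{-t})$ has bounded first and second
derivatives on the whole half line. Taylor's bound therefore holds for every
outcome, and its expectation is just a variance. Moreover, $M_n$ is not random,
so it can stay in the coefficients until the limiting variance is computed. Only
one error term is left, and the only limit theorems needed are L\'evy's
continuity theorem and Slutsky's lemma.

\section{Proof of Theorem \ref{mt}}

We begin with R\'enyi's representation, including its standard proof.

\begin{thm}[\citealp{Renyi1953}]\label{renyi}
Let $Z_{1,n}\le\cdots\le Z_{n,n}$ be the order statistics of independent standard
exponential variables $Z_1,\ldots,Z_n$. There are independent standard
exponential variables $E_1,\ldots,E_n$ such that
\[
Z_{n-j,n}=\sum_{m=j+1}^n\frac{E_m}m,\qquad 0\le j<n.
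\]
\end{thm}

\begin{proof}
Put $E_m:=m(Z_{n-m+1,n}-Z_{n-m,n})$, with $Z_{0,n}:=0$, so that the sum
telescopes. The order statistics have density $n!\,e^{-(z_1+\cdots+z_n)}$ on
$\{0<z_1<\cdots<z_n\}$. The linear map defining the $E_m$ takes this set onto
$(0,\infty)^n$, has determinant $\pm n!$, and preserves the sum of the
coordinates. So $(E_1,\ldots,E_n)$ has density $e^{-(u_1+\cdots+u_n)}$ on
$(0,\infty)^n$.
\end{proof}

We shall also use the comparison of a monotone sum with its integral:
\begin{equation}\label{sumint}
0\le\int_j^n\frac{du}{u^q}-\sum_{m=j+1}^n\frac1{m^q}\le\frac1{j^q},
\qquad 1\le j<n,\quad q=1,2.
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{mt}.]
For $t>0$ let
\[
H(t):=\log Q(1-e^{-t})
=\alpha t+\theta_0+2\sum_{k=1}^p\theta_k\cos(2\pi ke^{-t}).
\]
Since $0<e^{-t}<1$, there is a constant $K$ such that $|H'|\le K$ and
$|H''|\le K$ on $(0,\infty)$. The variables $1-e^{-Z_m}$ are uniform on $(0,1)$,
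so we may take $X_m=Q(1-e^{-Z_m})$. As $Q$ is nondecreasing, for $j\in J_n$ and
$t_j:=\log(n/j)$ we have
\[
\log Q_n(1-s_j)=\log X_{n-j,n}=H(Z_{n-j,n}),\qquad x(s_j)'\beta=H(t_j).
\]
If $\log Q_n(1-s_j)$ is replaced by $x(s_j)'\beta$ in (\ref{est}), the result is
$e_1'M_n^{-1}M_n\beta=\alpha$. Therefore
\begin{equation}\label{exact}
\sqrt n\,(\widehat\alpha_n^{(W)}-\alpha)
=\frac1{\sqrt n}\sum_{j\in J_n}g_n(s_j)\big(H(Z_{n-j,n})-H(t_j)\big),
\end{equation}
where $g_n(s):=R(s)\,e_1'M_n^{-1}x(s)$. Since $M_n^{-1}\to M^{-1}$, the functions
$g_n$ converge uniformly on $[a,b]$ to the bounded function $G_R$.

\medskip
We first linearize (\ref{exact}). By Theorem \ref{renyi} and (\ref{sumint}),
\[
Z_{n-j,n}=t_j+\xi_j-d_j,\qquad \xi_j:=\sum_{m=j+1}^n\frac{E_m-1}m,
\]
where $0\le d_j\le1/j$ and $\E\xi_j^2=\sum_{m=j+1}^nm^{-2}\le1/j$. Let
\[
r_j:=H(Z_{n-j,n})-H(t_j)-H'(t_j)\xi_j.
\]
The points $Z_{n-j,n}$, $t_j+\xi_j=Z_{n-j,n}+d_j$ and $t_j$ are all positive. The
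mean value theorem between the first two, and Taylor's formula between the last
two, give
\begin{equation}\label{rem}
|r_j|\le K(d_j+\xi_j^2),\qquad\text{so that}\qquad
\E|r_j|\le\frac{2K}j\le\frac{2K}{na}.
\end{equation}
With $\varphi_n(s):=g_n(s)H'(-\log s)$, the right-hand side of (\ref{exact})
equals $S_n+A_n$, where
\[
S_n:=\frac1{\sqrt n}\sum_{j\in J_n}\varphi_n(s_j)\xi_j,\qquad
A_n:=\frac1{\sqrt n}\sum_{j\in J_n}g_n(s_j)r_j.
\]
By (\ref{rem}), $\E|A_n|=O(n^{-1/2})$. In view of Slutsky's lemma, it remains to
show that $S_n\overset{D}{\longrightarrow}N(0,V)$.

\medskip
Next we compute the variance. By $(Q_1)$ we have $F(Q(u))=u$, and hence
$Q'=1/fQ$. Thus $\varphi_n$ converges uniformly on $[a,b]$ to the Riemann
integrable function
\[
\varphi(s):=G_R(s)H'(-\log s)=\frac{s\,G_R(s)}{Q(1-s)fQ(1-s)}.
\]
By (\ref{sumint}), uniformly in $j,k\in J_n$,
\[
n\,\E(\xi_j\xi_k)=n\sum_{m=(j\lor k)+1}^n\frac1{m^2}
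=\frac1{s_j\lor s_k}-1+O(n^{-1}).
\]
So, up to $o(1)$, the variance of $S_n$ is a Riemann sum, and
\begin{align*}
\Var S_n
&=\frac1{n^2}\sum_{j,k\in J_n}\varphi_n(s_j)\varphi_n(s_k)\,n\,\E(\xi_j\xi_k)\\
&\to\int_a^b\!\!\int_a^b\varphi(s)\varphi(t)\Big(\frac1{s\lor t}-1\Big)\,ds\,dt.
\end{align*}
This limit is the number $V$ in (\ref{var}), because
\[
st\Big(\frac1{s\lor t}-1\Big)=s\land t-st=(1-s)\land(1-t)-(1-s)(1-t).
\]

\medskip
Finally, changing the order of summation gives
\[
S_n=\frac1{\sqrt n}\sum_{m=1}^nc_{m,n}(E_m-1),\qquad
c_{m,n}:=\frac1m\sum_{j\in J_n,\ j<m}\varphi_n(s_j).
\]
The last sum has fewer than $m$ terms, so
$|c_{m,n}|\le\sup_{[a,b]}|\varphi_n|=O(1)$. As $z\to0$,
\[
\E e^{\ii z(E_1-1)}=\frac{e^{-\ii z}}{1-\ii z}
=\exp\Big\{-\frac{z^2}2+O(|z|^3)\Big\}.
\]
Fix $u\in\mathbb R$, take $z=uc_{m,n}/\sqrt n$, and multiply over
$m=1,\ldots,n$. This yields
\[
\E e^{\ii uS_n}=\exp\Big\{-\frac{u^2}2\Var S_n+O(n^{-1/2})\Big\}\to e^{-u^2V/2},
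\]
and the continuity theorem completes the proof.
\end{proof}

\end{document}
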